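\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem*{mainagain}{Theorem 3.1}
\newtheorem*{converseagain}{Theorem 4.1}

\title{Unfolding One Layer to Prove the Scaling Rule\\ for Differentiable Triangle-Wave ReLU Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A narrow ReLU network can compose one triangle function per layer and output a weighted sum of the resulting waves. Milkert, Hyde, and Laine showed that if the infinite-depth output is continuously differentiable, then the triangle peaks determine the weights of this sum up to a common factor. We give a proof in a few lines. It differentiates one identity, which describes the removal of a layer, and evaluates the result at $0$ and $1$. The proof needs no lemmas, no series of derivatives, and no continuity of the derivative. As a separate extension, we determine exactly which peak sequences make the converse true.
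\end{abstract}

\section{Introduction}

Depth lets a ReLU network produce exponentially many linear regions, because each layer can fold its input in two \citep{telgarsky}. \citet{milkert} turn this into a trainable parameterization. Layer $i$ folds the unit interval at a point $a_i$, and the resulting wave enters the output with a coefficient $s_i$. Their main theorem says that the infinite-depth output can be continuously differentiable only if $s_{i+1}=s_i(1-a_{i+1})a_{i+2}$. They use this rule as a regularizer during pretraining.

Their proof, the only one we know for general peaks, follows a bend of the output through all later layers. It assumes that the output can be differentiated term by term, and it rests on three preparatory lemmas. It turns out that one layer at a time is enough. Deleting the first layer leaves a network of the same kind, and that network inherits differentiability. This paper provides:
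\begin{itemize}
\item A proof of the theorem that uses only the chain rule for affine maps (statement in Section~\ref{sec:output}, complete proof in Appendix~\ref{app:necessary})
\item A weaker hypothesis at no extra cost: the derivative only has to exist (Section~\ref{sec:output})
\item A sharp converse, on which the main proof does not depend (Section~\ref{sec:extension}, Appendix~\ref{app:sufficient})
\end{itemize}

\section{Related Work}

The theorem comes from neural network approximation, while our method comes from the study of nowhere differentiable functions. The works below are cited for credit and context. Our proofs invoke none of their results.

\subsection{Function Approximation}

\citet{telgarsky} composes symmetric triangles to separate deep networks from shallow ones, and \citet{yarotsky} sums these compositions to approximate $x^2$ with exponential accuracy. \citet{daubechies} observe that the same architecture accommodates other coefficients and so approximates many fractal functions. In the opposite direction, \citet{he} prove a quadratic rigidity result for the symmetric triangle, and \citet{huang} study rigidity for iterates of a single generator.

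The closest work is \citet{milkert}, where the triangles are asymmetric and change with the layer. Theorem~\ref{thm:main} is theirs, apart from the weaker hypothesis. We also keep two of their ideas: opposite slopes at a peak force a derivative to vanish (their Lemma~A.3), and the rule comes from comparing consecutive layers.

\subsection{Takagi Functions and Functional Equations}

When every peak is at $1/2$, the outputs form the Takagi class of \citet{hata}. \citet{kono} classified its differentiability properties and showed that its smooth members are the multiples of $x(1-x)$, so this case of the theorem is classical. See \citet{allaart} for a survey. \citet{ferrera} and \citet{nicolay} study nowhere differentiability over uneven partitions, but with tents that peak at interval midpoints.

Relating such a series to its own tail is an old device. \citet{derham} described Takagi's function by a functional equation, and \citet{despres} use contractive functional equations to build networks for polynomials. Our identity is a layer-dependent equation of this type. The derivative constructed for our converse is a variant of the singular functions of \citet{salem}, obtained by a contraction argument in de Rham's style.

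\section{Triangle Wave Construction}

Fix peaks $a_i\in(0,1)$ and real coefficients $s_i$ for $i\ge0$. Layer $i$ applies the triangle function
\[
T_i(x)=\begin{cases}
x/a_i & 0\le x\le a_i,\\
(1-x)/(1-a_i) & a_i\le x\le 1,
\end{cases}
\]
and produces the wave $W_i=T_i\circ\dots\circ T_0$. The infinite-depth output is
\[
F(x)=\sum_{i=0}^\infty s_iW_i(x).
\]
We ask only that this series converge at each point of $[0,1]$. Derivatives are finite, and they are one-sided at $0$ and $1$.

\subsection{Differentiable Model Output}
\label{sec:output}

Every wave has corners, so $F$ can be differentiable only if later waves cancel the corners of earlier ones. This leaves just one free coefficient.

\begin{theorem}
\label{thm:main}
If $F$ is differentiable on $[0,1]$, then for every $i\ge0$,
\begin{equation}
\label{eq:rule}
s_{i+1}=s_i(1-a_{i+1})a_{i+2}.
\end{equation}
\end{theorem}

This contains Theorem~3.1 of \citet{milkert}, which draws the same conclusion when $F'$ is also continuous and equal to $\sum_i s_iW_i'$.

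The original argument tracks the peaks and valleys of all the waves. It shows that the one-sided derivatives of $\sum_{n\ge i}s_nW_n$ at a peak of $W_i$ are multiples of
\[
s_i-\frac1{1-a_{i+1}}\Bigl(s_{i+1}+\sum_{n=i+2}^\infty s_n\prod_{k=i+2}^n\frac1{a_k}\Bigr),
\]
deduces that this expression vanishes, and then eliminates the infinite sum. The proof in Appendix~\ref{app:necessary} never forms this expression. It does not locate a bend or compute a slope of any composed wave, and it does not exchange a derivative with an infinite sum.

\section{Extension to a Sharp Converse}
\label{sec:extension}

\citet{milkert} also argue that rule \eqref{eq:rule} gives a continuous derivative when the peaks are bounded away from $0$ and $1$. The identity behind our proof yields the exact condition. We exclude $s_0=0$, for which the rule gives $F=0$.

\begin{theorem}
\label{thm:converse}
Suppose that \eqref{eq:rule} holds for all $i$ and $s_0\ne0$. Then $F$ is continuously differentiable on $[0,1]$ if and only if $\sum_i\min(a_i,1-a_i)=\infty$. In that case $F'=\sum_i s_iW_i'$, where at a bend all slopes are taken from the same side.
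\end{theorem}

For example, independent uniformly distributed peaks almost surely meet this condition, although they almost surely come arbitrarily close to $0$ and $1$. The peaks $a_i=2^{-i-1}$ fail it, so the rule alone is not sufficient.

\section{Concluding Remarks}

The scaling rule follows from the fact that a layer sends two inputs to the same output. Comparing derivatives at those inputs, once where they meet and once where they are the ends of the interval, is the whole proof. Together, Theorems~\ref{thm:main} and~\ref{thm:converse} describe all parameters for which the output is continuously differentiable. It would be interesting to apply the same comparison to layers with several folds or several inputs.

\section*{Impact Statement}

This work simplifies the justification of an existing regularizer. We foresee no direct societal consequences.

\appendix
\section{Theory}

\subsection{Necessary Conditions for Differentiability}
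\label{app:necessary}

Let $F_i$ be the output of the network with its first $i$ layers deleted, so that $F_0=F$:
\[
F_i=s_iT_i+s_{i+1}\,T_{i+1}\circ T_i+s_{i+2}\,T_{i+2}\circ T_{i+1}\circ T_i+\cdots.
\]

\begin{mainagain}
If $F$ is differentiable on $[0,1]$, then $s_{i+1}=s_i(1-a_{i+1})a_{i+2}$ for every $i\ge0$.
\end{mainagain}

\begin{proof}
For $y\in[0,1]$, the triangle $T_i$ sends both $a_iy$ and $1-(1-a_i)y$ to $y$. Hence, term by term,
\[
F_i(a_iy)=s_iy+F_{i+1}(y)=F_i\bigl(1-(1-a_i)y\bigr).
\]
By the first equality and induction, every $F_i$ converges and is differentiable on $[0,1]$. Differentiating in $y$ gives
\begin{equation}
\label{eq:slopes}
a_iF_i'(a_iy)=s_i+F_{i+1}'(y)=-(1-a_i)F_i'\bigl(1-(1-a_i)y\bigr).
\end{equation}
At $y=1$ the outer terms read $a_iF_i'(a_i)=-(1-a_i)F_i'(a_i)$, so they vanish, and $F_{i+1}'(1)=-s_i$. At $y=0$, Equation~\eqref{eq:slopes} for layer $i+1$ therefore becomes
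\begin{equation}
\label{eq:zero}
a_{i+1}F_{i+1}'(0)=s_{i+1}+F_{i+2}'(0)=(1-a_{i+1})s_i .
\end{equation}
Multiply the second equality by $a_{i+2}$, and then use the outer terms of \eqref{eq:zero} with $i+1$ in place of $i$:
\begin{align*}
s_i(1-a_{i+1})a_{i+2}&=a_{i+2}s_{i+1}+a_{i+2}F_{i+2}'(0)\\
&=a_{i+2}s_{i+1}+(1-a_{i+2})s_{i+1}=s_{i+1}.\qedhere
\end{align*}
\end{proof}

\subsection{Sufficiency for Differentiability}
\label{app:sufficient}

The main theorem is now proved. For the converse, we treat \eqref{eq:slopes} as a system of equations for unknown derivatives, solve it by contraction, and integrate.

\begin{converseagain}
Suppose that \eqref{eq:rule} holds for all $i$ and $s_0\ne0$. Then $F$ is continuously differentiable on $[0,1]$ if and only if $\sum_i\min(a_i,1-a_i)=\infty$. In that case $F'=\sum_i s_iW_i'$, where at a bend all slopes are taken from the same side.
\end{converseagain}

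\begin{proof}
Put $m_i=\max(a_i,1-a_i)\in[\tfrac12,1)$. The condition $\sum_i(1-m_i)=\infty$ is equivalent to $m_0\cdots m_n\to0$. Put $c_i=s_i/\bigl(a_i(1-a_i)a_{i+1}\bigr)$, which is nonzero. Rule \eqref{eq:rule} gives
\begin{equation}
\label{eq:c}
c_{i+1}=a_i(1-a_i)c_i,\qquad s_i=a_{i+1}c_{i+1}.
\end{equation}
In particular $|s_i|\le|c_{i+1}|\le4^{-i-1}|c_0|$, so the series for $F$ converges.

\emph{The condition is sufficient.} Let $\mathcal G$ be the set of continuous $g:[0,1]\to[0,1]$ with $g(0)=1$ and $g(1)=0$. It is complete in the uniform metric. Define $\Phi_i:\mathcal G\to\mathcal G$ by
\begin{equation}
\label{eq:phi}
\begin{aligned}
(\Phi_ig)(a_iy)&=a_i+(1-a_i)g(y),\\
(\Phi_ig)\bigl(1-(1-a_i)y\bigr)&=a_i-a_ig(y),
\end{aligned}
\qquad 0\le y\le1.
\end{equation}
The two formulas agree at $y=1$, and $\Phi_i$ is $m_i$-Lipschitz. For fixed $i$, the sets $\Phi_i\cdots\Phi_n\mathcal G$ are nested and have diameter at most $m_i\cdots m_n\to0$. Thus, for any fixed $g\in\mathcal G$, the limits $g_i=\lim_n\Phi_i\cdots\Phi_ng$ exist in $\mathcal G$ and satisfy $g_i=\Phi_ig_{i+1}$.

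Set $H_i(x)=c_i\int_0^x(g_i(t)-a_i)\,dt$. For $x\ne a_i$, Equations \eqref{eq:c} and \eqref{eq:phi} give
\[
H_i'(x)=c_{i+1}\,g_{i+1}(T_i(x))\,T_i'(x)=\bigl(s_i+H_{i+1}'(T_i(x))\bigr)T_i'(x).
\]
Hence $H_i=s_iT_i+H_{i+1}\circ T_i$, since both sides are continuous and vanish at $0$. Iterating,
\[
H_0=\sum_{i=0}^n s_iW_i+H_{n+1}\circ W_n .
\]
The last term is bounded in absolute value by $|c_{n+1}|\to0$. So $F=H_0$, which is continuously differentiable. The one-sided derivatives of the last term are bounded in absolute value by
\[
|c_{n+1}|\prod_{j=0}^n\frac1{1-m_j}=|c_0|\,m_0\cdots m_n\to0,
\]
which proves the formula for $F'$.

\emph{The condition is necessary.} Suppose that $F$ is continuously differentiable, so the identities of Appendix~\ref{app:necessary} apply. This time define $g_i=a_i+F_i'/c_i$. By \eqref{eq:slopes} and \eqref{eq:c}, $g_i$ is obtained from $g_{i+1}$ by the formulas \eqref{eq:phi}. Also $g_{n+1}(0)=1$ by \eqref{eq:zero} and \eqref{eq:c}, while $g_{n+1}(1)=0$ because $F_{n+1}'(1)=-s_n$.

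Let $\varphi_i(y)=a_iy$ if $a_i\le\frac12$, and $\varphi_i(y)=1-(1-a_i)y$ otherwise. Then $\varphi_i$ is $\frac12$-Lipschitz, and \eqref{eq:phi} gives
\[
|g_i(\varphi_i(y))-g_i(\varphi_i(z))|=m_i\,|g_{i+1}(y)-g_{i+1}(z)|.
\]
The images of $0$ and $1$ under $\varphi_0\circ\dots\circ\varphi_n$ are therefore at most $2^{-n-1}$ apart, and the values of $g_0$ at these two points differ by exactly $m_0\cdots m_n$. Since $g_0$ is uniformly continuous, this product tends to $0$.
\end{proof}

\end{document}
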